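# The Price of Parsimony in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Case, Jain and Suraj graded learnable classes of computable functions by how far a learner's final programs may exceed minimal size. Their transfinite hierarchy begins with Freivalds' nearly minimal size criterion, and they separated its levels by self-referential classes. We determine what this hierarchy measures. A class lies at level $\gamma$ relative to every oracle if and only if a machine without oracle learns it while counting down its *refutations* from an ordinal below $\omega^{1+\gamma}$. Otherwise, relative to some oracle, every learner is infinitely often worse by a full application of the busy beaver function. At the first level, the alternatives are an overhead of a constant number of bits and an overhead of busy beaver size. We also compute optimal parsimony factors. For a class with an effective Cantor–Bendixson analysis, the optimal factor is an explicit iterate of the busy beaver function, determined by the height of the class. Relative to sufficiently strong oracles we obtain a complete classification of all classes. For example, without any oracle, the optimal factor for the polynomial ideals in $d+1$ variables over a finite field is the $d$-fold iterate of the busy beaver function.

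**Keywords:** Computational Learning Theory, Minimal Size Program, Refutation, Busy Beaver Function, Cantor–Bendixson Rank.

**AMS Subject Code Classification:** 68Q32.

## 1 Introduction

Our subject is the identification in the limit of programs for computable functions [Gol67, BB75].

Section 1.1 recalls what is known about parsimonious identification. Section 1.2 describes the two measures in which our answers are expressed, and Section 1.3 states the answers informally. Definitions are in Section 2 and the main proofs are in Section 3. Section 4 has complementary results and open questions.

### 1.1 Learning Machines and Parsimony

A learning machine reads $f(0),f(1),\ldots$ and emits programs. It *identifies* $f$ if these converge to a program for $f$. The classes that can be identified by a single machine make up $\mathbf{Ex}$.

Freivalds [Fre75] formalized Occam's razor by requiring the final program to be at most $g(\mathrm{MinProg}(f))$. Here $\mathrm{MinProg}(f)$ is the least program for $f$, and $g$ is a computable *parsimony factor*. The resulting criterion is called $\mathbf{Mex}$. Kinber [Kin74] proved that the class of functions of finite support lies in $\mathbf{Ex}-\mathbf{Mex}$. Chen [Che82] proved that a constant bound on mind changes suffices for $\mathbf{Mex}$, and noted that even limit computable factors do not recover all of $\mathbf{Ex}$.

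Ambainis, Case, Jain and Suraj [ACJS04] considered factors whose approximations are governed by an ordinal counter, in the manner of Freivalds and Smith [FS93]. By their Strong Hierarchy Theorem, along natural paths of notations the learning power increases exactly at the ordinals $\omega^\gamma$ with $\gamma>0$. We write $\mathbf{Par}_\gamma$ for the criterion belonging to $\omega^\gamma$, so that $\mathbf{Par}_0=\mathbf{Mex}$.

These results compare criteria. They leave open the questions one would ask about a particular learning problem. Which feature of a class forces its learners to produce large programs? And how large must the programs be?

### 1.2 Refutations and Busy Beavers As Parsimony Measures

A conjecture can be wrong in two ways. It can fail to make some prediction, or it can make a false one. Only in the second case can the data *refute* it.

We give the learner an ordinal counter and require that every conjecture which makes a false prediction be followed, sooner or later, by a decrement. One decrement answers for all earlier conjectures. Mind changes as such cost nothing. The criterion with initial counter value $\alpha$ is called $\mathbf{Fal}_\alpha$, for falsification. Its bottom level $\mathbf{Fal}_0$ amounts to Jantke's strong-monotonic inference [Jan91]. Jain and Sharma [JS01] studied related ordinal bounds on prediction mistakes.

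To measure sizes we use a version $\mathrm{BB}$ of the busy beaver function [Rad62], together with its iterates $\mathrm{BB}_\gamma$. Thus $\mathrm{BB}_0$ is the identity, $\mathrm{BB}_2(n)=\mathrm{BB}(\mathrm{BB}(n))$ for large $n$, and $\mathrm{BB}_\omega$ diagonalizes over the finite iterates. All of them are limit computable. They lie below $\mathrm{BB}^K$, the busy beaver function relative to the halting problem $K$.

### 1.3 Informal Summary of Results

Our main result is the Dichotomy Theorem (Theorem 16). It implies that, for every class $\mathcal C$ of computable functions,

$$(\forall X)[\mathcal C\in\mathbf{Par}^X_\gamma]\quad\Longleftrightarrow\quad(\exists\alpha<\omega^{1+\gamma})[\mathcal C\in\mathbf{Fal}_\alpha].$$

On the left, the learner, the programs and the parsimony factor may all consult the oracle $X$, and they need not depend on $X$ uniformly. The right side mentions neither oracles nor sizes. So parsimony that survives arbitrary background knowledge is the same thing as a bound on refutations.

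The theorem also exhibits a gap. Level $\gamma$ corresponds to the factor $\mathrm{BB}_\gamma$ (Theorem 10). If the right side above fails, then for some $X$ every learner infinitely often needs the factor $\mathrm{BB}^X_{\gamma+1}$. If it holds with $\gamma=0$, then a constant number of extra bits is enough (Corollary 17).

The Classification Theorem (Theorem 22) gives optimal factors, up to a computable change of argument. We call such a factor the *exact price* of the class. Let $\mathcal C$ have an effective Cantor–Bendixson analysis of height $\rho$. If $\rho$ is finite, then $\mathcal C\in\mathbf{Mex}$. If $\omega^{1+\delta}\le\rho<\omega^{1+\delta+1}$, then the exact price is $\mathrm{BB}_{\delta+1}$. Relative to a sufficiently strong oracle $X$ this applies to every scattered class, and every other class has exact price $\mathrm{BB}^{X'}$. Figure 1 lists some exact prices that hold without oracles.

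| Class | Exact price |
|---|---|
| Non-increasing functions from $N$ to $N$ | $\mathrm{BB}$ |
| Ideals of $\mathbb F[x_0,\ldots,x_d]$, with $\mathbb F$ a finite field and $d\ge1$ | $\mathrm{BB}_d$ |
| Languages over two letters closed under insertion of letters | $\mathrm{BB}_{\omega+1}$ |
| Non-increasing sequences of ordinals below $\omega^{1+\delta}$ | $\mathrm{BB}_{\delta+1}$ |
| Functions of finite support; regular languages; primitive recursive functions | $\mathrm{BB}^K$ |

Figure 1: Exact prices. Sets are presented by their characteristic functions.

The closest earlier results are Chen's theorem above and Theorems 63 and 65 of [ACJS04], which compare parsimony with ordinal bounds on mind changes. They give sufficient conditions for parsimony and particular counterexamples. Our principal new step is the converse, Lemma 13, which applies to arbitrary classes. Mind changes cannot replace refutations in it (Proposition 27).

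Several ideas are borrowed. Deriving an effective normal form from a hypothesis about all relativizations follows the pattern of [AKMS89, Chi90]. We combine this with locking arguments [BB75] and amalgamation of programs [FW79]. Lemma 19 adapts the cancellation argument of [ACJS04, Lemma 30].

The functions $\mathrm{BB}_\gamma$ form a Hardy hierarchy in the style of [BCW94]. Theorem 10 is a counterpart, for growth rates, of the known correspondence between ordinal-counted approximations and iterated bounded jumps [AC14, DG20]. The relation between mind changes and derived sets goes back to [Aps94]; see also [LS06]. Kelly [Kel04] connects Occam's razor with the avoidance of retractions, for a notion of simplicity other than program size.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\mathrm{SEG}$ is the set of finite sequences over $N$, and $\mathcal R$ is the set of total computable functions. The letter $\mathcal C$ ranges over subsets of $\mathcal R$, with the topology inherited from Baire space. We write $f[n]$ for $(f(0),\ldots,f(n-1))$. Sequences and partial functions are identified with their graphs, so $\subseteq$ denotes extension. Tuples are coded by computable bijections $\langle\cdots\rangle$ that increase in each argument. "Almost all" means all but finitely many, and $\max\emptyset=0$.

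An *oracle* is a total function $X:N\to N$; sets are identified with their characteristic functions. We let $\varphi^X$ be a standard numbering of the oracle programs [Rog67], and $\mathrm{MinProg}^X(f)$ the least $i$ with $\varphi^X_i=f$. An omitted oracle is the zero function.

For $\xi\in\mathrm{SEG}$, a computation with oracle $\xi$ counts as convergent if it halts within $|\xi|$ steps and queries only numbers below $|\xi|$. This is decidable.

For non-decreasing $G$, we write $g\preceq^X G$ if there is an $X$-computable $r$ with $g(n)\le G(r(n))$ for almost all $n$. We may take $r$ increasing. If $G$ is unbounded, we may also have the inequality for all $n$.

### 2.2 Ordinal Notations and Counters

We use Kleene's system $O$ and the operations on it defined in [ACJS04].

**Fact 1 ([ACJS04, Fact 8 and Theorem 34])** *Let $w,z\in O$, with $w$ a notation for $\omega$. The notations below any member of $O$ form a c.e. set, and any two of them can be effectively compared. Every notation $x<_o\{w^z\}_o$ for a positive ordinal is, in a unique way, a right-associated sum of terms $\{w^{v_j}\}_o\times_o\underline{n_j}$, with $z>_ov_0>_ov_1>_o\cdots$ and $n_j>0$. Every such sum is below $\{w^z\}_o$, and the $v_j$ and $n_j$ can be computed from $x$.*

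**Convention 2** *Fix $w$, and fix a notation $z$ for a limit ordinal $\zeta>\omega$. The letters $\gamma,\delta$ range over ordinals below $\zeta$, identified with their notations below $z$. The letters $\alpha,\beta,\kappa,\rho$ range over ordinals below $\omega^\zeta$, identified with their notations below $\{w^z\}_o$. We let $\#\delta$ be the position of $\delta$ in a fixed computable enumeration, without repetitions, of the notations below $z$.*

Every $v\in O$ lies below some such $z$, so all the levels in the Strong Hierarchy Theorem are covered. By Fact 1 we can calculate with Cantor normal forms. In particular, natural sums are computable, and so is the decomposition $\alpha=\omega\kappa+l$ with $l\in N$. Note that $\alpha<\omega^{1+\gamma}$ if and only if $\kappa<\omega^\gamma$.

**Definition 3** *A **counted approximation** to $g:N\to N$ is a pair $(h,\mathbf F)$, with $\mathbf F$ ordinal valued, such that for all $x$ and $t$,*

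*(a) $g(x)=\lim_s h(x,s)$, and*

*(b) $\mathbf F(x,t+1)\le\mathbf F(x,t)$, with strict inequality if $h(x,t+1)\ne h(x,t)$.*

### 2.3 Inductive Inference Criteria

An *$X$-learner* is a total $X$-computable map $\mathbf M:\mathrm{SEG}\to N\cup\{?\}$. We regard $?$ as naming the empty function. We call $\mathbf M$ an $X$-learner *for* $\mathcal C$ if, for every $f\in\mathcal C$, the outputs $\mathbf M(f[n])$ converge to a number $\mathbf M(f)$ with $\varphi^X_{\mathbf M(f)}=f$.

**Definition 4** *The **price** of an $X$-learner $\mathbf M$ for $\mathcal C$ is its least non-decreasing parsimony factor:*
$$\mathrm{Price}_{\mathbf M}(n)=\max\{\mathbf M(f)\mid f\in\mathcal C,\ \mathrm{MinProg}^X(f)\le n\}.$$

*(a) $\mathcal C\in\mathbf{Par}^X_\gamma$ if the price of some $X$-learner for $\mathcal C$ is bounded by a non-decreasing function that has an $X$-computable counted approximation with $\mathbf F(x,0)\le\omega^\gamma$ for all $x$.*

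*(b) $\mathcal C$ has **exact price** $G$ relative to $X$ if some $X$-learner for $\mathcal C$ has $\mathrm{Price}_{\mathbf M}\preceq^XG$, and every $X$-learner for $\mathcal C$ has $G\preceq^X\mathrm{Price}_{\mathbf M}$.*

If $v$ is the notation of $\gamma$, then $\mathbf{Par}_\gamma$ is the criterion $\mathbf{Lim}_{\{w^v\}_o}\mathbf{Mex}$ of [ACJS04]. We write $\mathbf{Mex}^X$ for the criterion with $X$-computable factors.

**Definition 5** *An **$\alpha$-counter** is a computable map $\mathbf F$ from $\mathrm{SEG}$ to the ordinals $\le\alpha$ that does not increase under extension.*

*(a) [FS93] $\mathcal C\in\mathbf{Ex}_\alpha$ if there are a learner $\mathbf M$ for $\mathcal C$ and an $\alpha$-counter $\mathbf F$ such that, for all $f\in\mathcal C$ and all $n$,*
$$?\ne\mathbf M(f[n])\ne\mathbf M(f[n+1])\ \Rightarrow\ \mathbf F(f[n+1])<\mathbf F(f[n]).$$

*(b) $\mathcal C\in\mathbf{Fal}_\alpha$ if the same holds with the condition*
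$$\varphi_{\mathbf M(f[n])}\not\subseteq f\ \Rightarrow\ (\exists m>n)[\mathbf F(f[m])<\mathbf F(f[n])].$$

Condition (b) says that every conjecture made while the counter has its final value computes a subfunction of $f$. Clearly $\mathbf{Ex}_\alpha\subseteq\mathbf{Fal}_\alpha$.

### 2.4 Iterates of the Busy Beaver Function

**Definition 6** *Let*
$$\mathrm{BB}^X(n)=1+\max\bigl(\{n\}\cup\{\varphi^X_i(x)\mid i,x\le n,\ \varphi^X_i(x){\downarrow}\}\bigr).$$
*Given $n$, put $n_0=n$ and $n_{j+1}=\mathrm{BB}^X(n_j)$. A sequence $\delta_0>\cdots>\delta_{k-1}$ of ordinals below $\gamma$ is **controlled** by $n$ if $\#\delta_j\le n_j$ for all $j<k$. Let $\mathrm{BB}^X_\gamma(n)=n_k$, where $k$ is the greatest length of such a sequence.*

The *greedy* sequence takes the largest permitted $\delta_j$ at each step. It is finite, and by induction it majorizes every controlled sequence term by term. So the greatest length exists, and the greedy sequence attains it.

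**Fact 7** *The function $\mathrm{BB}^X_\gamma$ is non-decreasing and at least the identity, and $\mathrm{BB}^X_0$ is the identity. For $n\ge\#\gamma$,*
$$\mathrm{BB}^X_{\gamma+1}(n)=\mathrm{BB}^X_\gamma(\mathrm{BB}^X(n)).$$
*Hence, if $r$ is $X$-computable, then $\mathrm{BB}^X_\gamma(r(n))\le\mathrm{BB}^X_{\gamma+1}(n)$ for almost all $n$.*

The displayed equation holds because the greedy sequence below $\gamma+1$ then starts with $\gamma$.

Replacing $X$ by a finite sequence $\xi$ in Definition 6 gives numbers $\mathrm{BB}^\xi(n)$ and $\mathrm{BB}^\xi_\gamma(n)$. These are computable from $\xi$ and $n$.

## 3 Main Results

We first identify each level of the hierarchy with a single growth rate.

**Lemma 8** *For each $\gamma$ there is a computable function $\kappa_\gamma(n,\xi)$, with values below $\omega^\gamma$, such that $\xi\subseteq\xi'$ implies $\kappa_\gamma(n,\xi')\le\kappa_\gamma(n,\xi)$, with strict inequality if $\mathrm{BB}^{\xi'}_\gamma(n)\ne\mathrm{BB}^\xi_\gamma(n)$. Moreover, $\mathrm{BB}^X_\gamma(n)=\lim_t\mathrm{BB}^{X[t]}_\gamma(n)$ for every $X$.*

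Proof. Compute $n_0,\ldots,n_k$ and the greedy sequence $\delta_0,\ldots,\delta_{k-1}$ with oracle $\xi$. Let $c_j$ be the number of pairs $i,x\le n_j$ with $\varphi^\xi_i(x){\uparrow}$, and put
$$\kappa_\gamma(n,\xi)=\omega^{\delta_0}c_0+\cdots+\omega^{\delta_{k-1}}c_{k-1}.$$

Let $\xi\subseteq\xi'$. Suppose there is a least $j<k$ such that a new computation with $i,x\le n_j$ converges under $\xi'$. Then $n_0,\ldots,n_j$, $\delta_0,\ldots,\delta_j$ and $c_0,\ldots,c_{j-1}$ are unchanged, while $c_j$ decreases. The later terms sum to less than $\omega^{\delta_j}$, so the ordinal decreases. If there is no such $j$, then $n_0,\ldots,n_k$, the greedy sequence and the ordinal are all unchanged.

The limit is reached once every convergent $X$-computation with $i,x\le\mathrm{BB}^X_\gamma(n)$ converges under $X[t]$. □

**Lemma 9** *Suppose $g$ has an $X$-computable counted approximation $(h,\mathbf F)$ with $\mathbf F(x,0)<\omega^\gamma$ for all $x$. Then $g\preceq^X\mathrm{BB}^X_\gamma$.*

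Proof. Let $R(x,t)$ be the maximum of $h(x,t)$ and all the numbers $\langle x,t,\#\delta,a\rangle$ such that the normal form of $\mathbf F(x,t)$ has a term $\omega^\delta c$ with $c\ge a$. Let $i_0$ be an $X$-program that, on input $\langle x,t,\#\delta,a\rangle$, searches for the first $t'\ge t$ at which the coefficient of $\omega^\delta$ in $\mathbf F(x,t')$ equals $a$, and outputs $R(x,t')$. Put $r(x)=\max\{i_0,R(x,0)\}$.

Fix $x$. We define stages $t_j$ and exponents $\delta_j$, starting from $t_0=0$ and $\delta_{-1}=\gamma$. We maintain that the terms of $\mathbf F(x,t)$ with exponent at least $\delta_{j-1}$ do not change for $t\ge t_j$.

If $\mathbf F(x,t_j)$ has no other terms, stop and put $k=j$. Otherwise let $\delta_j$ be the largest other exponent. From stage $t_j$ on, the coefficient of $\omega^{\delta_j}$ cannot increase. Let $a_j$ be its final value, and let $t_{j+1}\ge t_j$ be the first stage at which this value is reached. Since the exponents descend, the process stops. The counter is constant from $t_k$ on, so $g(x)=h(x,t_k)$.

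Put $n_0=r(x)$ and $n_{j+1}=\mathrm{BB}^X(n_j)$. We show by induction that $R(x,t_j)\le n_j$. This holds for $j=0$. If it holds for some $j<k$, then $y=\langle x,t_j,\#\delta_j,a_j\rangle\le n_j$. Hence $\#\delta_j\le n_j$, and $R(x,t_{j+1})=\varphi^X_{i_0}(y)\le n_{j+1}$.

Thus $\delta_0,\ldots,\delta_{k-1}$ is controlled by $r(x)$, and $g(x)\le n_k\le\mathrm{BB}^X_\gamma(r(x))$. □

**Theorem 10** *$\mathcal C\in\mathbf{Par}^X_\gamma$ if and only if some $X$-learner $\mathbf M$ for $\mathcal C$ has $\mathrm{Price}_{\mathbf M}\preceq^X\mathrm{BB}^X_\gamma$. In particular, $\mathbf{Par}^X_0=\mathbf{Mex}^X$.*

Proof. If $r$ is increasing and $X$-computable, then by Lemma 8 the function $\mathrm{BB}^X_\gamma\circ r$ is a factor of the kind required in Definition 4(a).

Conversely, let $g$ be such a factor, with approximation $(h,\mathbf F)$. We argue as in [ACJS04, Lemma 20]. If $\mathbf F(y,\cdot)$ takes a value below $\omega^\gamma$ for only finitely many $y$, then $g$ is $X$-computable, and $g\le\mathrm{BB}^X_\gamma\circ g$. Otherwise, given $x$, search for $y\ge x$ and $s$ with $\mathbf F(y,s)<\omega^\gamma$, and follow the approximation to $g(y)$ from stage $s$ on. Lemma 9 applies to the function so approximated, and $g(y)\ge g(x)$. □

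When only the number of decrements matters, we can afford an extra factor $\omega$.

**Lemma 11** *Let $\mathbf F(x,t)$ be $X$-computable and non-increasing in $t$, with $\mathbf F(x,0)<\omega^{1+\gamma}$. Let $d(x)$ be the number of decrements of $\mathbf F(x,\cdot)$, and let $s$ be computable. Then $g(x)=\max\{s(i,k)\mid i\le x,\ k\le d(x)\}$ satisfies $g\preceq^X\mathrm{BB}^X_\gamma$.*

Proof. Write $\mathbf F(x,t)=\omega\kappa(x,t)+l(x,t)$. At stage $0$, and whenever $\kappa$ decreases, estimate $d(x)$ by the number of decrements so far plus the current value of $l$. The last estimate is at least $d(x)$. Substituting the estimates for $d(x)$ gives an approximation, counted by $\kappa<\omega^\gamma$, to a function that bounds $g$. Apply Lemma 9. □

We now turn to the Dichotomy Theorem. One direction is a compression argument. Between decrements a learner may rely on a very long segment of data. However, any small program that reproduces this segment, and agrees with $f$, can stand in for it.

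For an $X$-program $i$, let $\sigma_{i,0}$ be the empty sequence. Let $\sigma_{i,t+1}$ extend $\sigma_{i,t}$ by the next value of $\varphi^X_i$ if this value is computed within $t$ steps, and let $\sigma_{i,t+1}=\sigma_{i,t}$ otherwise.

**Lemma 12** *If $\alpha<\omega^{1+\gamma}$, then $\mathbf{Fal}_\alpha\subseteq\mathbf{Par}^X_\gamma$ for every $X$.*

Proof. Let $\mathbf L$ and $\mathbf F$ witness $\mathcal C\in\mathbf{Fal}_\alpha$. Let $\mathrm{dec}(\sigma)$ be the number of decrements of $\mathbf F$ along $\sigma$. Let $s(i,k)$ be the oracle program that, on input $x$, searches for $t$ with $\mathrm{dec}(\sigma_{i,t})=k$ and $\varphi_{\mathbf L(\sigma_{i,t})}(x){\downarrow}$, and outputs the first value found.

Define $\mathbf M$ on $f[t]$ as follows. Let $m\le t$ be least such that $\mathbf L$ and $\mathbf F$ are constant on $f[m],\ldots,f[t]$. Let $i\le t$ be least such that $f[m]\subseteq\sigma_{i,t}\subseteq f[t]$, and let $i=0$ if there is none. Output $s(i,\mathrm{dec}(f[t]))$.

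Let $f\in\mathcal C$. Then $m$ and $k=\mathrm{dec}(f[t])$ converge. So $i$ converges to the least number with
$$f[m]\subseteq\bigcup_t\sigma_{i,t}\subseteq f,$$
and this number is at most $j=\mathrm{MinProg}^X(f)$.

Every conjecture consulted by $s(i,k)$ is made on a segment of $f$ while the counter has its final value. It therefore computes a subfunction of $f$. One of these conjectures is $\mathbf L(f[m])$, which computes $f$. Hence $\varphi^X_{s(i,k)}=f$.

Finally, $k$ is the number of decrements of $t\mapsto\mathbf F(\sigma_{j,t})$. Lemma 11 gives $\mathrm{Price}_{\mathbf M}\preceq^X\mathrm{BB}^X_\gamma$, and Theorem 10 applies. □

For the converse we write the target function into the oracle. *Column $e$* of $X$ is the sequence $X(\langle e,0\rangle),X(\langle e,1\rangle),\ldots$. Its *message* is the finite or infinite sequence obtained by deleting the zeros and subtracting $1$ from the other entries. A finite $\xi$ likewise has a finite message $\mathrm{msg}_e(\xi)$ in each column.

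Let $c$ be a computable function such that $\varphi^X_{c(e)}$ is the message of column $e$, for every $X$. Put
$$q(n)=\max\{c(e)\mid e\le(n+2)^2\}.$$

If $f$ is the message of a column, then $f$ has a small $X$-program, so a parsimonious learner must converge to a small program. The learner cannot tell whether the message will continue. Its answer must therefore remain correct when the message breaks off. This leaves a bounded list of programs, one of which computes $f$ from finitely many data. We shall decrement a counter only when a program on the list is refuted, or when the counter for the length of the list moves.

**Lemma 13** *Suppose that for every $X$ some $X$-learner $\mathbf M$ for $\mathcal C$ satisfies $\mathrm{Price}_{\mathbf M}(q(n))\le\mathrm{BB}^X_{\gamma+1}(n)$ for almost all $n$. Then $\mathcal C\in\mathbf{Fal}_\alpha$ for some $\alpha<\omega^{1+\gamma}$.*

Proof of Lemma 13. Let $\mathcal X$ be the set of oracles all of whose messages lie in the countable set $\mathrm{SEG}\cup\mathcal R$. A *promise* $P$ assigns a member of $\mathrm{SEG}\cup\mathcal R$ to each of finitely many columns. Let $[\xi,P]$ be the set of $X\in\mathcal X$ that extend $\xi$ and have exactly the promised messages in those columns.

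Say that $\xi$ *respects* $P$ if $\mathrm{msg}_e(\xi)\subseteq P(e)$ for all $e\in\mathrm{dom}(P)$. For fixed $P$ this is decidable, and it holds exactly when $[\xi,P]\ne\emptyset$.

Give $\mathcal X$ the topology with the sets $[\xi,P]$ as a basis. The columns with a given message form a $G_\delta$ subset of Baire space, and $\mathcal X$ is a countable power of the topological sum of these countably many sets. So $\mathcal X$ is Polish, and the Baire category theorem applies [Kec95].

For an oracle machine $\mathbf M$ and a number $n^*$, consider the set of $X\in\mathcal X$ such that $\mathbf M^X$ is an $X$-learner for $\mathcal C$ and satisfies the assumed inequality for all $n\ge n^*$. These countably many sets cover $\mathcal X$. Fix $\mathbf M$ and $n^*$ for which this set, call it $S$, is non-meager.

There is then a nonempty $[\xi^*,P^*]$ such that
$$S\cap V\text{ is non-meager for every nonempty open }V\subseteq[\xi^*,P^*].\tag{1}$$
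Otherwise the basic open sets in which $S$ is meager would have dense union, and $S$ would be meager.

Fix $n\ge\max\{n^*,\#\gamma,|\xi^*|,\mathrm{card}(\mathrm{dom}(P^*))\}$. We first find a column that we can use without disturbing $\mathrm{BB}^X(n)$.

**Claim 14** *There are a promise $P\supseteq P^*$, a sequence $\xi_0\supseteq\xi^*$ respecting $P$, and a column $e\le(n+2)^2$ outside $\mathrm{dom}(P)$, such that $\mathrm{msg}_e(\xi_0)$ is empty and $\mathrm{BB}^X(n)$ has the same value $\bar n$ for all $X\in[\xi_0,P]$.*

Proof of Claim 14. Let $k=(n+1)^2$. Choose distinct columns $e_0,\ldots,e_k\le(n+2)^2$ that are outside $\mathrm{dom}(P^*)$ and have empty message in $\xi^*$. This is possible, since at most $2n$ columns are excluded.

For $j\le k+1$, let $P^j$ extend $P^*$ by promising the empty message to $e_j,\ldots,e_k$. A sequence that respects $P^j$ also respects $P^{j+1}$. Let $\nu(\xi)\le k$ be the number of pairs $i,x\le n$ with $\varphi^\xi_i(x){\downarrow}$.

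Choose $\xi^*\subseteq\eta_0\subseteq\cdots\subseteq\eta_{k+1}$ so that $\eta_j$ maximizes $\nu$ among the extensions of its predecessor that respect $P^j$. For some $j\le k$ we have $\nu(\eta_j)=\nu(\eta_{j+1})$. Take $\xi_0=\eta_j$, $P=P^{j+1}$ and $e=e_j$. No extension of $\xi_0$ respecting $P$ makes a further computation with $i,x\le n$ converge. □ (Claim 14)

For $\pi\in\mathrm{SEG}\cup\mathcal R$, let $P_\pi$ extend $P$ by promising $\pi$ to column $e$. Let $T_\pi$ be the set of extensions of $\xi_0$ that respect $P_\pi$. The sets $T_\sigma$, for $\sigma\in\mathrm{SEG}$, are uniformly decidable. They contain $\xi_0$, they increase with $\sigma$, and $T_f=\bigcup_tT_{f[t]}$.

Put $b(\xi)=\mathrm{BB}^\xi_\gamma(\bar n)$ and $\kappa(\xi)=\kappa_\gamma(\bar n,\xi)$. If $f\in\mathcal C$ and $X\in S\cap[\xi_0,P_f]$, then $\mathrm{MinProg}^X(f)\le c(e)\le q(n)$. By Fact 7 and Lemma 8,
$$\mathbf M^X(f)\le\mathrm{BB}^X_{\gamma+1}(n)=\mathrm{BB}^X_\gamma(\bar n)=\lim_tb(X[t]).\tag{2}$$

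Consider quadruples $(\eta,E,m,p)$, where $\eta\in\mathrm{SEG}$, $m,p\in N$, and $E$ is a finite set of columns disjoint from $\mathrm{dom}(P)\cup\{e\}$. Such a quadruple is a *lock* for $f$ if $\eta\in T_f$ and the following holds:

> Whenever $m'\ge m$, and $\eta'\in T_f$ extends $\eta$ without lengthening the message of any column in $E$, the value $\mathbf M^{\eta'}(f[m'])$ is undefined or equal to $p$.

**Claim 15** *For every $f\in\mathcal C$ and $\xi\in T_f$ there is a lock $(\eta,E,m,p)$ for $f$ with $\eta\supseteq\xi$.*

Proof of Claim 15. Let $S_{m,p}$ be the set of $X\in S\cap[\xi,P_f]$ with $\mathbf M^X(f[m'])=p$ for all $m'\ge m$. These sets cover $S\cap[\xi,P_f]$. By (1), some $S_{m,p}$ is dense in a nonempty set $[\eta,P_f\cup Q]$, where $\eta\supseteq\xi$ and $E=\mathrm{dom}(Q)$ is disjoint from $\mathrm{dom}(P_f)$.

Every $\eta'$ as in the definition of a lock respects $P_f\cup Q$. It therefore extends to a member of $S_{m,p}$, and the claim follows. □ (Claim 15)

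We now define a learner $\mathbf L$ that uses no oracle. Its *state* is a pair $(\xi,A)$, initially $(\xi_0,\{0,\ldots,b(\xi_0)\})$. Its counter is
$$\omega\kappa(\xi)+\mathrm{card}(A).$$
Let $\alpha$ be the initial value of the counter. Then $\alpha<\omega^{1+\gamma}$.

For $\sigma\in\mathrm{SEG}$, let $\mathrm{amal}(\xi,A,\sigma)$ be the following oracle-free program. On input $x$, it searches for $p\in A$ and $\xi'\in T_\sigma$ with $\xi'\supseteq\xi$ and $\varphi^{\xi'}_p(x){\downarrow}$, and outputs the first value found.

On input $f[t]$, the learner takes the state reached on $f[t-1]$, or the initial state if $t=0$, and performs the steps below. Every search is restricted to objects with code at most $t$.

1. If some $\xi'\in T_{f[t]}$ extends $\xi$ and has $\kappa(\xi')<\kappa(\xi)$, change the state to $(\xi',\{0,\ldots,b(\xi')\})$.
2. Otherwise, look for $\xi'\in T_{f[t]}$ extending $\xi$, $p\in A$ and $x<t$ with $\varphi^{\xi'}_p(x){\downarrow}\ne f(x)$. If they are found, change the state to $(\xi',A-\{p\})$.
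3. With the resulting state $(\xi,A)$, look for the least quadruple $(\eta,E,m,p)$ with $\xi\subseteq\eta\in T_{f[t]}$ whose lock condition is not violated by any $m'\le t$ and $\eta'\in T_{f[t]}$ within the search bound. Let $\sigma=\mathrm{msg}_e(\eta)$, or let $\sigma$ be empty if there is no such quadruple. Output $\mathrm{amal}(\xi,A,\sigma)$.

A change in step 2 preserves $\kappa$, and hence preserves $b$. So the counter decreases exactly when the state changes.

Fix $f\in\mathcal C$, and let $(\xi,A)$ be the final state on $f$. Since steps 1 and 2 never act again,
$$b(\xi')=b(\xi)\ \text{ and }\ (\forall p\in A)[\varphi^{\xi'}_p\subseteq f],\qquad\text{for all }\xi'\in T_f\text{ extending }\xi.\tag{3}$$
Moreover, every $p\le b(\xi)$ outside $A$ was removed in step 2, so $\varphi^\xi_p\not\subseteq f$.

The sequence $\sigma$ in step 3 is always a segment of $f$. By (3), every conjecture made in the final state computes a subfunction of $f$. This is condition (b) of Definition 5.

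By Claim 15, there is a least lock $(\eta,E,m,p)$ for $f$ with $\eta\supseteq\xi$. Each smaller quadruple is either never eligible or eventually rejected for good. So $\mathbf L$ converges to $\mathrm{amal}(\xi,A,\sigma)$ with $\sigma=\mathrm{msg}_e(\eta)$. It remains to show that this program is total.

Let $Q$ promise to each column in $E$ the message that it has in $\eta$. By (1), we can choose
$$X\in S\cap[\eta,P_f\cup Q]\qquad\text{and}\qquad Y\in S\cap[\eta,P_\sigma\cup Q].$$
The lock condition applies to all sufficiently long segments of $X$, and also to those of $Y$, since $T_\sigma\subseteq T_f$. Hence $\mathbf M^X(f)=\mathbf M^Y(f)=p$, and so $\varphi^X_p=\varphi^Y_p=f$.

By (2) and (3), $p\le b(\xi)$. Also $\varphi^\xi_p\subseteq\varphi^X_p=f$, so $p\in A$. For each $x$, the computation $\varphi^Y_p(x)$ converges on some segment $\xi'\supseteq\eta$ of $Y$, and $\xi'\in T_\sigma$. Thus the search made by $\mathrm{amal}(\xi,A,\sigma)$ succeeds on every input. □ (Lemma 13)

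**Theorem 16 (Dichotomy Theorem)** *For every $\mathcal C\subseteq\mathcal R$ and every $\gamma$, exactly one of the following holds.*

*(a) $\mathcal C\in\mathbf{Fal}_\alpha$ for some $\alpha<\omega^{1+\gamma}$.*

*(b) There is an oracle $X$ such that every $X$-learner $\mathbf M$ for $\mathcal C$ has $\mathrm{Price}_{\mathbf M}(q(n))>\mathrm{BB}^X_{\gamma+1}(n)$ for infinitely many $n$.*

*Furthermore, (a) holds if and only if $\mathcal C\in\mathbf{Par}^X_\gamma$ for every oracle $X$.*

Proof. By Lemma 12, (a) implies that $\mathcal C\in\mathbf{Par}^X_\gamma$ for every $X$.

If $\mathcal C\in\mathbf{Par}^X_\gamma$, then Theorem 10 and Fact 7 give an $X$-learner $\mathbf M$ and an $X$-computable $r$ such that, for almost all $n$,
$$\mathrm{Price}_{\mathbf M}(q(n))\le\mathrm{BB}^X_\gamma(r(q(n)))\le\mathrm{BB}^X_{\gamma+1}(n).$$
So membership for every $X$ excludes (b).

Finally, if (b) fails, then (a) holds by Lemma 13. □

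For the next statement, regard programs as bit strings, numbered in order of length. Assume the programming system is *optimal*: fixing a parameter $i$ in an oracle algorithm yields a program only a constant number of bits longer than $i$. The universal machines used in Kolmogorov complexity have this property.

**Corollary 17** *The following are equivalent.*

*(a) $\mathcal C\in\mathbf{Mex}^X$ for every $X$.*

*(b) $\mathcal C\in\mathbf{Fal}_k$ for some finite $k$.*

*(c) There are an oracle machine $\mathbf M$ and a constant $a$ such that, for every $X$, $\mathbf M^X$ is an $X$-learner for $\mathcal C$ whose final programs are at most $a$ bits longer than minimal.*

Proof. The equivalence of (a) and (b) is the case $\gamma=0$ of Theorem 16, and (c) clearly implies (a). Given (b), the machine of Lemma 12 converges to $s(i,k')$ with $i\le\mathrm{MinProg}^X(f)$ and $k'\le k$. Optimality then gives (c). □

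We next prove lower bounds that need no oracle and hold for almost all $n$. They require effective access to the accumulation points of the class.

**Definition 18** *A **ladder** of height $\rho$ in $\mathcal C$ is a c.e. set $D$ of pairs $(i,\beta)$, with $\varphi_i\in\mathcal C$ and $\beta<\rho$, such that*

*(a) every $\beta<\rho$ occurs in some pair, and*

*(b) if $(i,\beta)\in D$, $\beta'<\beta$ and $n\in N$, then some $(i',\beta')\in D$ has $\varphi_{i'}[n]=\varphi_i[n]$ and $\varphi_{i'}\ne\varphi_i$.*

A *c.e. class* is a class of the form $\{\varphi_i\mid i\in D\}\subseteq\mathcal R$ with $D$ c.e.

**Lemma 19** *Let $\mathbf M$ be a learner for $\mathcal C$, and let $(b_t)$ be a computable sequence with limit $b$. Suppose one of the following holds.*

*(a) $\mathcal C$ has a ladder of height $\omega^{1+\delta}$, and there is a computable non-increasing sequence of ordinals $\kappa_t<\omega^\delta$ that decreases whenever $b_t$ changes.*

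*(b) $\mathcal C$ includes a nonempty c.e. class without isolated points.*

*Then, effectively from programs for the sequences, one can find a program for some $f\in\mathcal C$ with $\mathbf M(f)>b$.*

Proof. Suppose (a), and let $D$ be the ladder. At the start of stage $t$ we have a pair $(i,\beta)\in D$, the part $\sigma\subseteq\varphi_i$ of $f$ defined so far, and a set $A\subseteq\{0,\ldots,b_t\}$, with
$$\beta\ge\omega\kappa_t+\mathrm{card}(A).$$
Initially $\sigma$ is empty, $A=\{0,\ldots,b_0\}$ and $\beta=\omega\kappa_0+b_0+1$.

Begin stage $t$.

1. If $A$ is empty, extend $\sigma$ by one value of $\varphi_i$ and go to step 3. Otherwise put $\beta'=\omega\kappa_t+(\mathrm{card}(A)-1)$. Find $(i',\beta')\in D$ and $x$ such that $\sigma\subseteq\varphi_{i'}$ and $\varphi_{i'}(x)\ne\varphi_i(x)$.
2. Dovetail the following searches, and act on the first to succeed.
   - (i) Search for $m>|\sigma|$ with $\mathbf M(\varphi_i[m])\notin A$. If one is found, let $\sigma=\varphi_i[m]$.
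   - (ii) Search for $p\in A$ with $\varphi_p(x){\downarrow}$. If one is found and $\varphi_p(x)=\varphi_i(x)$, replace $(i,\beta)$ by $(i',\beta')$. Whether or not the pair was replaced, let $\sigma=\varphi_i[x+1]$ and remove $p$ from $A$.
3. If $b_{t+1}\ne b_t$, let $A=\{0,\ldots,b_{t+1}\}$.

End stage $t$.

The displayed inequality is preserved. Step 2 terminates, because $\mathbf M(\varphi_i)$ is either outside $A$ or a total program in $A$. Every stage lengthens $\sigma$, so $f$ is total.

After the last change of $b_t$, case (ii) occurs only finitely often. From then on $i$ and $A$ are fixed, so $f=\varphi_i\in\mathcal C$. Either $A$ is empty or case (i) occurs at every later stage, and hence $\mathbf M(f)\notin A$. Every $p\le b$ outside $A$ was removed in case (ii), and so disagrees with $f$. Therefore $\mathbf M(f)>b$.

Under (b), omit the ordinals and choose $i$ and $i'$ from the c.e. class. □

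**Theorem 20**

*(a) Suppose $\mathcal C$ has a ladder of height $\omega^{1+\delta}$. Then every learner $\mathbf M$ for $\mathcal C$ has $\mathrm{BB}_{\delta+1}\preceq\mathrm{Price}_{\mathbf M}$, and $\mathcal C\notin\mathbf{Par}_\delta$. If also $\mathcal C\in\mathbf{Fal}_\alpha$ for some $\alpha<\omega^{1+\delta+1}$, then $\mathcal C$ has exact price $\mathrm{BB}_{\delta+1}$.*

*(b) If $\mathcal C\in\mathbf{Ex}$ includes a nonempty c.e. class without isolated points, then $\mathcal C$ has exact price $\mathrm{BB}^K$.*

Proof. (a) Let $p(n,j,x)$ be the following program. It first computes $m=1+\max\{n,\varphi_j(x)\}$. It then runs the program that Lemma 19 provides for the counted approximation to $\mathrm{BB}_\delta(m)$ from Lemma 8.

Put $r(n)=\max\{p(n,j,x)\mid j,x\le n\}$. For large $n$, some $j,x\le n$ give $m=\mathrm{BB}(n)$. Hence, for almost all $n$,
$$\mathrm{Price}_{\mathbf M}(r(n))>\mathrm{BB}_\delta(\mathrm{BB}(n))=\mathrm{BB}_{\delta+1}(n).$$
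By Theorem 10 and Fact 7, this excludes $\mathcal C\in\mathbf{Par}_\delta$. The upper bound follows from Lemma 12 and Theorem 10.

(b) For the lower bound, argue in the same way, applying Lemma 19(b) to the usual computable approximation to $1+\max\{n,\varphi^K_j(x)\}$.

For the upper bound, let $\mathbf M$ be any learner for $\mathcal C$. Given $i$, one can search with oracle $K$ for an initial segment of $\varphi_i$ beyond which the output of $\mathbf M$ never changes. Thus some partial $K$-computable function takes the value $\mathbf M(\varphi_i)$ at $i$ whenever $\varphi_i\in\mathcal C$. So $\mathrm{Price}_{\mathbf M}(n)\le\mathrm{BB}^K(n)$ for almost all $n$. □

Recall the Cantor–Bendixson derivatives. Starting from $\mathcal C^{(0)}=\mathcal C$, one removes the isolated points at successor steps and intersects at limits. The class is *scattered* if some derivative is empty, and the index of the first empty derivative is its *height*. An isolated point of $\mathcal C^{(\beta)}$ has *rank* $\beta$.

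**Definition 21** *A scattered class $\mathcal C$ of height below $\omega^\zeta$ is **effectively scattered** if there is a c.e. set of triples $(i,\beta,\sigma)$ such that, in each triple, $\varphi_i$ is the only member of $\mathcal C^{(\beta)}$ extending $\sigma$, and every member of $\mathcal C$ occurs in some triple.*

**Theorem 22 (Classification Theorem)**

*(a) Let $\mathcal C$ be effectively scattered, of height $\rho$. If $\rho$ is finite, then $\mathcal C\in\mathbf{Mex}$. Otherwise $\mathcal C$ has exact price $\mathrm{BB}_{\delta+1}$, where $\omega^{1+\delta}\le\rho<\omega^{1+\delta+1}$.*

*(b) For every $\mathcal C\subseteq\mathcal R$ there is an oracle $Z$ such that the following holds for all $X\ge_TZ$. If $\mathcal C$ is scattered, then the conclusions of (a) hold relative to $X$, with notations from $O^Z$. If $\mathcal C$ is not scattered, then it has exact price $\mathrm{BB}^{X'}$ relative to $X$.*

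Proof. (a) We first show that $\mathcal C\in\mathbf{Ex}_\rho$. The counter starts at $\rho$. When the learner has no conjecture, or sees its conjecture contradicted by the data, it begins a search. It looks for a triple $(i,\beta,\sigma)$ such that the data extend $\sigma$ and $\beta$ is below the counter. On finding one, it conjectures $i$ and sets the counter to $\beta$.

If the target $f\in\mathcal C$ differs from $\varphi_i$, then $f$ has rank below $\beta$, because $f$ extends $\sigma$. So a triple for $f$ itself is available to every search. Hence every search succeeds, and the last conjecture is correct.

Next, let $U$ be an open neighborhood of a point of rank $\beta$, and let $\beta'<\beta$. A member of $U\cap\mathcal C^{(\beta')}$ of least rank is isolated in $\mathcal C^{(\beta')}$, so it has rank $\beta'$. Thus, if $\rho$ is infinite, the pairs $(i,\beta)$ with $\beta<\omega^{1+\delta}$ that occur in the triples form a ladder of height $\omega^{1+\delta}$. Now apply Lemma 12 and Theorem 20(a).

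(b) The class $\mathcal C$ is countable. If it is scattered, let $Z$ supply a notation for a sufficiently large $\zeta$, together with a set of triples as in Definition 21. Then relativize (a) and the results on which it rests.

Otherwise the derivatives stabilize at a nonempty class without isolated points. Let $Z$ list programs for this class and for $\mathcal C$. Identification by enumeration [Gol67] gives an $X$-learner for $\mathcal C$, and the relativization of Theorem 20(b) applies. □

For infinite $\rho$, code the ordinals below $\rho$ by a computable bijection with $N$. Let $\mathcal D_\rho$ be the class of non-increasing sequences of such ordinals.

**Corollary 23** *The exact prices in Figure 1 are correct. In particular, $\mathcal D_{\omega^{1+\delta}}\in\mathbf{Par}_{\delta+1}-\mathbf{Par}_\delta$ for every $\delta$.*

Proof. The members of $\mathcal D_\rho$ are eventually constant and can be listed effectively. Pairing each with its final value gives a ladder of height $\rho$. The learner that expects the latest value to persist, with the least value seen as its counter, shows that $\mathcal D_\rho\in\mathbf{Ex}_\rho$. So Theorem 20(a) gives the first and fourth rows.

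The classes in the last row are c.e., and hence in $\mathbf{Ex}$. Each includes the characteristic functions of the finite sets, so Theorem 20(b) applies.

The remaining two rows are verified in the Appendix. □

## 4 Further Results and Future Work

### 4.1 The Role of the Oracles

The quantifier over oracles in Theorem 16 cannot be dropped. Every class in $\mathbf{Fal}_\alpha$ is scattered. Indeed, in any nonempty subclass, a function with least final counter value is isolated by any of its segments on which both learner and counter have converged. On the other hand, the proof of [ACJS04, Theorem 60] produces a class in $\mathbf{Mex}$ that is dense in Baire space.

However, if one machine and one factor are to serve throughout, then computable oracles suffice.

**Proposition 24** *$\mathcal C\in\mathbf{Fal}_k$ for some finite $k$ if and only if there are an oracle machine $\mathbf M$ and a function $g$ such that, for every computable $X$, $\mathbf M^X$ is an $X$-learner for $\mathcal C$ with price at most $g$.*

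Proof. The forward direction follows from the proof of Lemma 12.

For the converse, use the construction of $\mathbf L$ in Lemma 13. Let $S$ be the set of computable oracles, let $P$ and $\xi_0$ be empty, and let $e=0$. Put $b(\xi)=g(c(0))$ and $\kappa(\xi)=0$ for all $\xi$. The verification of $\mathbf L$ needs only the bound in (2), Claim 15, and the fact that $S$ meets every nonempty basic open set. The first and the last of these are clear.

Suppose Claim 15 fails for $f$ and $\xi$. Then no extension of $\xi$ gives a lock with $E=\emptyset$. Since $T_f$ is decidable, we can extend $\xi$ effectively within $T_f$ so as to violate the lock condition for each pair $(m,p)$ in turn, lengthening the sequence each time. This yields a computable $X$ such that $\mathbf M^X$ does not converge to a program on $f$, a contradiction. □

The authors of [ACJS04] ask for characterizations of their criteria by limiting standardizability, like that of $\mathbf{Mex}$ in [Fre75]. With Lemma 11, Freivalds' method gives one for every $\mathbf{Par}_\gamma$, and no oracle is involved.

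**Theorem 25** *$\mathcal C\in\mathbf{Par}_\gamma$ if and only if $\mathcal C\in\mathbf{Ex}$ and there are computable $h$ and $\mathbf F$ such that*

*(a) for each $f\in\mathcal C$ there is a program $p_f$ for $f$ with $\lim_th(i,t)=p_f$ whenever $\varphi_i=f$, and*

*(b) for each $i$, the sequence $\mathbf F(i,\cdot)$ starts below $\omega^{1+\gamma}$, never increases, and decreases whenever $h(i,\cdot)$ passes to a value it has not taken before.*

Proof. Suppose $\mathcal C\in\mathbf{Par}_\gamma$. By Theorem 10, there are a learner $\mathbf M$ for $\mathcal C$ and a computable $r$ such that $\mathbf M(\varphi_i)\le\mathrm{BB}_\gamma(r(i))$ whenever $\varphi_i\in\mathcal C$. Let $b_t,\kappa_t$ be the counted approximation to this bound. Put $h(i,t)=\mathbf M(\sigma_{i,t})$ if this is a number at most $b_t$, and $h(i,t)=0$ otherwise. Let $\mathbf F(i,t)$ be $\omega\kappa_t$ plus the number of values at most $b_t$ that are not among $h(i,0),\ldots,h(i,t)$. Then (a) and (b) hold.

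Conversely, let $\theta(i,k)$ be the value of $h(i,\cdot)$ just after the $k$-th decrement of $\mathbf F(i,\cdot)$, with $\theta(i,0)=h(i,0)$. Then $\theta$ is partial computable, and $\theta(i,\cdot)$ takes every value of $h(i,\cdot)$. Let $s(i,k)$ be a program that computes $\theta(i,k)$ and then simulates it.

On $f\in\mathcal C$, a learner can find in the limit first some program for $f$, then $p_f$, and then the least $s(i,k)$ with $\theta(i,k)=p_f$. One such pair has $i=\mathrm{MinProg}(f)$. So Lemma 11 and Theorem 10 apply. □

### 4.2 Comparison with Mind Change Bounds

Theorems 63 and 65 of [ACJS04] give $\mathbf{Ex}_\alpha\subseteq\mathbf{Par}_\gamma$ for $\alpha<\omega^\gamma$, and a non-inclusion at a notation for $\omega^{1+\gamma}+\omega$. Lemma 12 and the class $\mathcal D_{\omega^{1+\gamma}}$ locate the threshold.

**Corollary 26** *$\mathbf{Ex}_\alpha\subseteq\mathbf{Par}_\gamma$ if and only if $\alpha<\omega^{1+\gamma}$.*

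Nevertheless, no bound on mind changes is necessary for parsimony, even for the strong form in Corollary 17.

**Proposition 27** *Some class in $\mathbf{Fal}_0$ belongs to no $\mathbf{Ex}_\alpha$, whatever notations are used.*

Proof. Read function values as pairs. Let $\mathcal C$ consist of those $f\in\mathcal R$ whose first coordinates are all programs for subfunctions of $f$, and converge to a program for $f$. Conjecturing the latest first coordinate shows that $\mathcal C\in\mathbf{Fal}_0$.

Call $\sigma$ *good* if all its first coordinates are programs for subfunctions of $\sigma$. The empty sequence is good. By the recursion theorem, every good sequence extends to a member of $\mathcal C$.

Let $\mathbf M$ be a learner for $\mathcal C$, and let $\sigma$ be good. For $a\in\{0,1\}$, the recursion theorem gives a program $j_a$ that writes $\sigma$ and then keeps appending $\langle j_a,a\rangle$. It stops for good as soon as $\mathbf M$, on the sequence written so far, outputs a number different from $\mathbf M(\sigma)$.

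If neither program stops, then $\mathbf M$ cannot identify both of the two distinct members of $\mathcal C$ that they compute. So one of them stops, and it yields a good extension of $\sigma$ with a different numerical conjecture. Repeating this step forces an infinite descent of any mind change counter. □

### 4.3 Open Questions

We have not characterized the classes that admit a limit computable parsimony factor relative to every oracle. We also do not know whether "infinitely many" can be replaced by "almost all" in Theorem 16(b), perhaps with a different $q$.

Finally, we leave open the corresponding problem for learning grammars from positive data. There the data never refute an overgeneral conjecture, so neither Lemma 12 nor Lemma 13 carries over as it stands.

## A Appendix

We verify the second and third rows of Figure 1.

A sequence in $N^d$ is *bad* if no term is coordinatewise at least an earlier term. The next lemma is the standard ordinal form of Dickson's lemma. Compare [SV01], where mind change bounds are obtained for learning polynomial ideals from positive data.

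**Lemma 28** *Uniformly in $d$, one can computably assign ordinals $\le\omega^d$ to the finite bad sequences in $N^d$, so that proper extensions receive smaller ordinals.*

Proof. A *box* is a subset of $N^d$ obtained by fixing some of the coordinates. We keep a finite list of boxes that covers all possible next terms, starting with $N^d$ itself. When $a$ is appended, choose a listed box containing $a$. Replace it by the boxes obtained by fixing one of its free coordinates $j$ to a value below $a_j$. The ordinal is the natural sum, over the list, of $\omega^{\text{number of free coordinates}}$. □

For the lower bounds we use the following observation. A computable operator that is total and injective on a class is continuous there, so it maps ladders to ladders of the same height.

Order $N^d$ lexicographically, and let $o(a)<\omega^d$ be the position of $a$. Map $(\beta_t)\in\mathcal D_{\omega^d}$ to the set $\{(t,a)\mid o(a)\ge\beta_t\}$, which is upward closed in $N^{d+1}$. By the observation, the upward closed subsets of $N^{d+1}$ have a ladder of height $\omega^d$, uniformly in $d\ge1$.

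**Theorem 29** *Let $\mathbb F$ be a finite field and $d\ge1$. The class of characteristic functions of ideals of $\mathbb F[x_0,\ldots,x_d]$ has exact price $\mathrm{BB}_d$.*

Proof. Mapping an upward closed set to its monomial ideal gives a ladder of height $\omega^d$. By Theorem 20(a) with $\delta=d-1$, it suffices to put the class in $\mathbf{Ex}_{\omega^d\cdot(d+1)}$.

Fix a monomial order that refines total degree. For an ideal $I$, let $U\subseteq N^{d+1}$ be the upward closed set of leading exponents of the nonzero members of $I$. Only finitely many polynomials have a given leading exponent, so membership in $U$ can be read from the data. Let $U_m$ be the upward closure of $U\cap\{0,\ldots,m\}^{d+1}$. Then $a\in U_m$ if and only if the vector obtained by truncating each coordinate of $a$ at $m$ lies in $U$.

For $m=0,1,\ldots$, as the data arrive, the learner selects members of $I$ whose leading exponents are the minimal elements of $U_m$. It conjectures a decision procedure for the ideal that they generate. It keeps its conjecture whenever $U_{m+1}=U_m$. By Dickson's lemma, $U_m=U$ for large $m$. The selected polynomials then form a Gröbner basis of $I$, so they generate $I$ [CLO92].

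Suppose $U_{m+1}\ne U_m$. Choose $a\in U\cap\{0,\ldots,m+1\}^{d+1}$ outside $U_m$, and choose $j$ with $a_j=m+1$. Let $a'\in N^d$ result from deleting coordinate $j$ of $a$. Then $a'$ lies in the corresponding projection of $U_{m+1}$.

However, $a'$ does not lie in the projection of $U_m$. Otherwise, by upward closure, $U_m$ would contain a point with projection $a'$ and $j$-th coordinate at least $m$. That point has the same truncation as $a$, which would give $a\in U_m$.

Charge $a'$ to $j$. The projections are upward closed and increase with $m$, so the vectors charged to any one $j$ form a bad sequence. The natural sum of the $d+1$ ordinals from Lemma 28 is the required counter. □

**Theorem 30** *The class of characteristic functions of languages over $\{0,1\}$ closed under insertion of letters has exact price $\mathrm{BB}_{\omega+1}$.*

Proof. Map an upward closed $U\subseteq N^{d+1}$ to the closure under insertion of
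$$\{0^{a_0}10^{a_1}1\cdots10^{a_d}\mid a\in U\}.$$
One word of this form is a subsequence of another exactly when its exponent vector is coordinatewise at most the other's. So the map is an injective computable operator. The union over $d$ of the resulting ladders is a ladder of height $\omega^\omega$. By Theorem 20(a) with $\delta=\omega$, it suffices to put the class in $\mathbf{Ex}_{\omega^\omega}$.

The learner keeps a list of words and conjectures its closure under insertion. It adds a word whenever it sees a member of the target outside this closure.

Suppose the first word added has length $l$. If $l=0$, nothing more is added. Otherwise that word is a subsequence of $(01)^l$. No later word can then contain $(01)^l$ as a subsequence, so every later word lies in $(1^*0^*)^l$. Choosing exponent vectors for the later words gives a bad sequence in $N^{2l}$.

The counter starts at $\omega^\omega$, drops to $\omega^{2l}$ when the first word is added, and then follows Lemma 28. In particular the list stabilizes, and its closure is then the target. □
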